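# Exploiting Multi-label Heads for Learning Rule-Based Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules with several labels in the head express dependencies between labels, but such heads are usually seen as a computational burden. We prove that they can instead remove the main computational obstacle to rule learning. Suppose that the labels are generated by a set or a list of conjunctive rules whose heads have been slightly perturbed at random. Then they can be learned in polynomial time, for bodies of any length and under any distribution, even if there are far fewer labels than rules. For rule sets that leave a noticeable fraction of the labels absent, all bounds are polynomial in the inverse perturbation rate. For rule lists, the rate may be any constant. The dependencies are essential: learning each label separately is as hard as learning DNF formulas in the first case, and it requires superpolynomially many statistical queries in the second.

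## 1 Introduction

In multi-label classification (MLC), every instance carries a subset of a fixed set of labels, such as the diagnoses of a patient. Much of the research in this area rests on the expectation that labels should be learned jointly, and not one at a time as in the binary relevance method. Decision theory justifies this for the subset 0/1 loss. It does not do so for the Hamming loss, whose optimal prediction depends only on the marginals of the labels [5].

Rules are an attractive way to make label dependencies explicit. Loza Mencía and Janssen [2] learn multi-label rule lists by separate-and-conquer (SeCo), and Rapp, Loza Mencía and Fürnkranz [1] extend this approach to rules with multi-label heads. They show how to find the best head for a *given* body, and they leave open how such rules can be combined into a good model. Here one meets a well-known barrier, because a rule set with a single label is a DNF formula. The standard algorithms take time $l^{O(w)}$ for bodies with $w$ out of $l$ possible conditions [6], or $2^{\tilde O(l^{1/3})}$ for formulas of polynomial size [7]. Polynomial time is impossible under a standard cryptographic assumption [8]. In the worst case, further labels do not help, as they may all be copies of the first.

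The main contribution of this work is to show that this worst case is unstable. Let an adversary choose the heads of $r$ rules, and re-randomize each entry of each head with probability $\sigma$. The bodies and the instances may be chosen afterwards and are not perturbed. In Section 3 we identify two properties that such heads have. In Section 4 we exploit them in an online algorithm with the following guarantees.

- **Rule sets** are learned with polynomially many mistakes, in time polynomial in all parameters including $1/\sigma$, if a noticeable fraction of the labels is absent in each example (Theorem 1).
- **Rule lists** with partial predictions, as used in [1], are learned to Hamming loss $\varepsilon$ in time polynomial in the size of the model and in $1/\varepsilon$, for every constant $\sigma$ (Theorem 2).

In both cases, the required number of labels grows only as an arbitrarily small power of $rl$, and random label noise is tolerated. The learned predictor is not itself a rule model. For fixed $\varepsilon$ and $\sigma$, we also give a polynomial-time SeCo algorithm that does output a rule list and needs only $O(\log r)$ labels (Theorem 3). Section 5 proves lower bounds for binary relevance and for fewer labels. Our results concern learnability, and we make no claim about practical running times.

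## 2 Preliminaries

There are $n$ labels. A label vector is an element $y\in\{\pm1\}^n$, where $+1$ means present. We fix a pool of $l$ conditions, such as equality tests on nominal attributes or threshold tests on numerical ones. An instance is identified with the vector $x\in\{0,1\}^l$ of their truth values. Norms and inner products of vectors, matrices and tensors are Euclidean.

### 2.1 Multi-label rule models

A model consists of rules $H_t\leftarrow B_t$ for $t\in[r]=\{1,\dots,r\}$. The body $B_t\subseteq[l]$ is a conjunction of any number of conditions. The number of its conditions that $x$ violates is
$$d_t(x)=\sum_{j\in B_t}(1-x_j).$$
The rule *fires* if $d_t(x)=0$. The set of rules that fire on $x$ is the *firing set* $S(x)$. For $S\subseteq[r]$ we write $S_{<t}=\{s\in S:s<t\}$.

The head is a vector $H_t\in\{+1,-1,0\}^n$. The rule *assigns* label $i$ if $H_{ti}\ne0$. As in [1], rules are applied in order, and a label that has been set is not changed again. Thus, for a firing set $S$, label $i$ is *decided* by the first $t\in S$ that assigns it, and it takes the value $H_{ti}$. If there is no such rule, it takes the value $-1$. The resulting label vector is $y(S)$.

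We call this model a *rule list*. It is a *rule set* if no head has an entry $-1$. The order is then irrelevant, and each label is a DNF formula.

### 2.2 Perturbed heads

We start from arbitrary base heads. Let $\xi_{ti}$, for $t\in[r]$ and $i\in[n]$, be independent random variables that equal $0$ with probability $1-\sigma$ and are uniform in $\{\pm1\}$ otherwise. Entries with $\xi_{ti}=0$ keep their base value. The others are overwritten:

- **$\sigma$-perturbed rule list:** $H_{ti}=\xi_{ti}$.
- **$\sigma$-perturbed rule set:** $H_{ti}=\max(\xi_{ti},0)$. Here the base heads lie in $\{+1,0\}^n$.

Empty base heads give sparse random heads as a special case. The learner is told neither the heads nor the bodies.

### 2.3 Learning protocol and loss functions

In each of $T$ rounds, the learner receives an arbitrary instance $x$, predicts $\hat y$, and is then shown $y=y(S(x))$. The *Hamming loss* of the round is the fraction of labels on which $\hat y$ and $y$ differ. We also call this fraction the *distance* of the two vectors. The *subset 0/1 loss* is $\mathbf 1[\hat y\ne y]$.

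Bounds in this protocol imply distribution-free learning. If the instances are drawn independently from any distribution, then the predictor of a uniformly random round has an expected loss equal to the expected cumulative loss divided by $T$.

**Relation to the label powerset method.** If at most one rule fired per instance, and the rules produced distinct label vectors, one could learn one conjunction per label vector. The difficulty comes from rules that fire together. With sparse heads, about $1/\sigma$ rules can contribute to one label vector, so the number of label vectors can be exponential in $1/\sigma$. One cannot rely on labels that belong to a single rule either, since each label is assigned by at least $\sigma r/2$ rules on average.

## 3 Properties of multi-label heads

We show that the label vector reveals which rules have fired, through linear functions that are unknown to the learner. Fix an integer $k\ge1$ and define
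$$z(y)=(y/\sqrt n)^{\otimes k},\qquad u_t=(\xi_t/\sqrt n)^{\otimes k},\qquad a_t(S)=\langle u_t,z(y(S))\rangle^2 .$$
Then $\|z(y)\|=1$ and $\|u_t\|\le1$. Moreover,
$$a_t(S)=m_t(S)^{2k},\qquad\text{where}\quad m_t(S)=\frac1n\sum_i\xi_{ti}\,y_i(S).$$
All parameters $\varepsilon,\delta,\mu,\nu,\gamma,\eta$ below lie in $(0,1]$.

**Definition 1 (Exposure).** A firing set $S$ is *$\gamma$-exposed* if $a_t(S)\ge\gamma$ for all $t\in S$ and $\sum_{t\notin S}a_t(S)\le\gamma/(4l)$.

In a list, early rules may hide later ones completely, so exposure can fail. The second property turns this effect into information about the order of the rules.

**Definition 2 (Graded exposure).** Let $\zeta=\eta\gamma/(12l)$. The heads have *$(\varepsilon,\gamma,\eta)$-graded exposure* if $\sum_tu_tu_t^\top\preceq2I$ and every $S\subseteq[r]$ satisfies the following conditions:

i) $\sum_{t\notin S}a_t(S)\le\zeta$.

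ii) $\sum_{s\in S,\,s>t}a_s(S)\le a_t(S)/2+\zeta$ for every $t\in S$.

iii) The fraction of labels decided by rules with $a_t(S)<\gamma$ is at most $\varepsilon/16$. The fraction decided by rules with $a_t(S)<4\eta$ is at most $\varepsilon\gamma/64$.

Let $U(S)$ be the fraction of labels that no rule in $S$ assigns, and let $\rho(S)=\mathbb E\,U(S)$. Adding a rule to $S$ multiplies $\rho(S)$ by at most $1-\sigma$ for lists, and by at most $1-\sigma/2$ for sets. Furthermore,
$$b_t(S):=\mathbb E\,m_t(S)=\begin{cases}0&\text{if }t\notin S,\\ \sigma\rho(S_{<t})&\text{if }t\in S\text{, for lists},\\ \sigma\rho(S\setminus\{t\})&\text{if }t\in S\text{, for sets}.\end{cases}\tag{1}$$
To see this, condition on all heads other than $H_t$. The value $y_i(S)$ does not depend on $\xi_{ti}$ if $t\notin S$, or if label $i$ is assigned by a rule of $S_{<t}$ (for lists) or of $S\setminus\{t\}$ (for sets). In the remaining case, $\xi_{ti}y_i(S)=\xi_{ti}^2$, which has mean $\sigma$.

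**Lemma 1.** *Let $D=\lceil2\sigma^{-1}\ln(8/\nu)\rceil$ and*
$$n\ge n_0(\nu):=128\,\nu^{-2}\big((D+1)\ln(r+1)+\ln(4/\delta)\big).$$
*In both perturbation models, with probability at least $1-\delta$, all $S\subseteq[r]$ and $s,t\in[r]$ satisfy*
$$|m_t(S)-b_t(S)|\le\nu,\qquad U(S)\le\rho(S)+\nu,\qquad |\langle\xi_s,\xi_t\rangle|\le\nu n\ \text{ if } s\ne t,\tag{2}$$
*and $U(S)\le\nu/4$ whenever $|S|\ge D$.*

*Proof.* Consider $m_t(S)$ and $U(S)$ for $|S|\le D$, and $\langle\xi_s,\xi_t\rangle/n$ for $s\ne t$. These are at most $2(r+1)^{D+1}$ quantities, and each is an average of $n$ independent variables in $[-1,1]$. By Hoeffding's inequality, each deviates from its mean by more than $\nu/8$ with probability at most $2e^{-n\nu^2/128}$. With probability at least $1-\delta$, none of them does.

Now let $|S|\ge D$, and let $S'$ consist of the first $D$ elements of $S$. Then $\rho(S')\le(1-\sigma/2)^D\le\nu/8$, and hence $U(S)\le U(S')\le\nu/4$. The vectors $y(S)$ and $y(S')$ agree on all labels that $S'$ assigns, so $|m_t(S)-m_t(S')|\le2U(S')$ holds for every outcome of the perturbation. Taking expectations gives $|b_t(S)-b_t(S')|\le2\rho(S')$. Therefore $|m_t(S)-b_t(S)|\le\nu/2+\nu/8+\nu/4<\nu$. ∎

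**Lemma 2.** *Consider a $\sigma$-perturbed rule set that satisfies (2) with $\nu=\frac{\sigma\mu}{4}(rl)^{-1/(2k)}$. Then every $S$ with $U(S)\ge\mu$ is $\gamma$-exposed for $\gamma=(\sigma\mu/2)^{2k}$.*

*Proof.* For $t\in S$ we have $\rho(S\setminus\{t\})\ge\rho(S)\ge\mu-\nu$. By (1) and (2), $m_t(S)\ge\sigma\mu-2\nu\ge\sigma\mu/2$. The rules outside $S$ contribute at most $r\nu^{2k}=4^{-k}\gamma/l\le\gamma/(4l)$. ∎

**Lemma 3.** *Let $k\ge2/\sigma$ and put*
$$\gamma=\Big(\frac{\sigma\varepsilon}{48}\Big)^{2k},\qquad\eta=\frac14\Big(\frac{\sigma\varepsilon\gamma}{192}\Big)^{2k},\qquad\omega=\frac{\eta\gamma}{12\,l\,r^2},\qquad\nu=\frac{\omega^{1/(2k)}}{2k+1}.$$
*A $\sigma$-perturbed rule list that satisfies (2) has $(\varepsilon,\gamma,\eta)$-graded exposure.*

*Proof.* Note that $\omega=\zeta/r^2$. The Gram matrix of the $u_t$ has diagonal entries at most $1$. Its other entries have absolute value at most $\nu^k\le\sqrt\omega\le1/r$. So its largest eigenvalue, which is also that of $\sum_tu_tu_t^\top$, is at most $2$.

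Fix $S$ and omit it from the notation. Condition i) holds because $\sum_{t\notin S}a_t\le r\nu^{2k}\le\zeta$.

For $p\ge0$ we have $(p+\nu)^{2k}\le e\,p^{2k}+\omega$. Indeed, $p+\nu\le(1+\frac1{2k})p$ if $p\ge2k\nu$, and $p+\nu\le(2k+1)\nu$ otherwise. Together with (2), this gives
$$a_t\le e\,b_t^{2k}+\omega\qquad\text{and}\qquad b_t^{2k}\le e\,a_t+\omega.\tag{3}$$
If $s$ is the $j$-th element of $S$ after $t\in S$, then $b_s^{2k}\le(1-\sigma)^{2kj}b_t^{2k}\le e^{-4j}b_t^{2k}$. Since $\sum_{j\ge1}e^{-4j}<1/53$, we obtain condition ii):
$$\sum_{s\in S,\,s>t}a_s\le\frac e{53}(e\,a_t+\omega)+(r-1)\omega\le\frac{a_t}2+\zeta .$$

For condition iii), let $\tau\ge\omega$, and let $t$ be the first rule in $S$ with $a_t<\tau$, if there is one. By (3), $b_t\le(4\tau)^{1/(2k)}\le2\tau^{1/(2k)}$. A label that is decided by $t$ or a later rule is not assigned by $S_{<t}$. The fraction of such labels is therefore at most
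$$U(S_{<t})\le b_t/\sigma+\nu\le3\tau^{1/(2k)}/\sigma .$$
This equals $\varepsilon/16$ for $\tau=\gamma$, and $\varepsilon\gamma/64$ for $\tau=4\eta$. ∎

## 4 Algorithms for learning multi-label rule models

Exposure does not directly yield a predictor. The vectors $u_t$ are unknown, and they apply to the label vector, which is unavailable when a prediction must be made. Our algorithm does not try to recover them. For each label, it learns the payoff of a zero-sum game in which one player argues that the label is present and the other that it is absent. After a mistake, the revealed label vector supplies a good strategy for the player who should have won.

Both players choose from the set $\mathcal X$ of positive semidefinite $n^k\times n^k$ matrices of trace at most $1$. A label vector $y$ yields the strategy $X_y=z(y)z(y)^\top\in\mathcal X$. With $\tilde x=(1,1-x_1,\dots,1-x_l)$, define
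$$\Psi(x,X,X')=\big(X\otimes X',\ \tilde x\otimes X,\ \tilde x\otimes X',\ 1\big),\qquad\phi_\theta(x,X,X')=\langle\theta,\Psi(x,X,X')\rangle .$$
Note that $\|\Psi\|^2\le2l+4$. For each label $i$, the algorithm keeps a separate vector $\theta$, initially zero, and proceeds as follows in every round.

1. Find $\hat X,\hat X'\in\mathcal X$ with $\max_X\phi_\theta(x,X,\hat X')-\min_{X'}\phi_\theta(x,\hat X,X')\le1$.
2. Predict $\hat y_i=+1$ if $\phi_\theta(x,\hat X,\hat X')>0$, and $\hat y_i=-1$ otherwise.
3. After a mistake with $y_i=+1$, add $\Psi(x,X_y,\hat X')$ to $\theta$. After a mistake with $y_i=-1$, subtract $\Psi(x,\hat X,X_y)$ from $\theta$.

The only parameter is $k$, and the other labels enter only through $X_y$.

**Computational costs.** The payoff is affine in each strategy. For step 1, let two copies of projected gradient descent play against each other, and average their iterates. The gap is the sum of their average regrets, which is $O(\|\theta\|\sqrt{l/K})$ after $K$ steps [13]. A projection onto $\mathcal X$ takes one eigendecomposition, and we show next that $\|\theta\|^2\le(2l+6)T$. As a gap of $1$ is allowed, strategies can be rounded to $O(\log(n^klT))$ bits per entry. A round therefore takes time polynomial in $n^k$, $l$ and $T$.

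### 4.1 Bounding the number of mistakes

Fix a label $i$ and a vector $\theta^*$. The *margin* of $\theta^*$ in a round is
$$\pi=\begin{cases}\ \ \,\min_{X'\in\mathcal X}\phi_{\theta^*}(x,X_y,X')&\text{if }y_i=+1,\\ -\max_{X\in\mathcal X}\phi_{\theta^*}(x,X,X_y)&\text{if }y_i=-1.\end{cases}$$
The next lemma is the usual perceptron argument [11, 12], applied to games.

**Lemma 4.** *Let $\kappa>0$, and let $L$ be the sum of $\max(0,1-\pi/\kappa)$ over all rounds. The number $M$ of mistakes on label $i$ satisfies $M\le2L+(2l+6)\|\theta^*\|^2/\kappa^2$.*

*Proof.* Let $\Delta$ be the change of $\theta$ after a mistake. If $y_i=+1$, then $\phi_\theta(x,\hat X,\hat X')\le0$, and step 1 gives $\langle\theta,\Delta\rangle=\phi_\theta(x,X_y,\hat X')\le1$. The case $y_i=-1$ is symmetric. Each mistake thus increases $\|\theta\|^2$ by at most $2+\|\Delta\|^2\le2l+6$. Also $\langle\theta^*,\Delta\rangle\ge\pi$. The final $\theta$ therefore satisfies
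$$\kappa(M-L)\le\langle\theta^*,\theta\rangle\le\|\theta^*\|\sqrt{(2l+6)M}.$$
The claim follows from $\sqrt{AM}\le(A+M)/2$ with $A=(2l+6)\|\theta^*\|^2/\kappa^2$. ∎

It remains to construct $\theta^*$. Let $P=\{t:H_{ti}=+1\}$ and $N=\{t:H_{ti}=-1\}$. The number
$$\alpha_t(X)=u_t^\top Xu_t\ge0$$
can be read as the strength with which $X$ claims that rule $t$ fires. It is linear in $X$, and $\alpha_t(X_{y(S)})=a_t(S)$. False claims can be penalized by the term $d_t(x)\alpha_t(X)$. This term is linear in $\tilde x\otimes X$ *regardless of the length of the body*, which is why the algorithm never has to search for bodies.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $k\ge1$. Consider a $\sigma$-perturbed rule set with*
$$n\ \ge\ C\,(rl)^{1/k}\,\sigma^{-3}\mu^{-2}\,\ln^2\frac{2rl}{\sigma\mu\delta}$$
*labels. With probability at least $1-\delta$, for all bodies and all sequences of examples in which at least $\mu n$ labels are absent, the algorithm makes at most $C\,r^2l^2\,(2/(\sigma\mu))^{4k}$ mistakes on each label.*

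*Proof.* The bound on $n$ is at least $n_0(\nu)$ for the $\nu$ of Lemma 2. So with probability at least $1-\delta$, all firing sets that can occur are $\gamma$-exposed for $\gamma=(\sigma\mu/2)^{2k}$. Choose $\theta^*$ such that
$$\phi_{\theta^*}(x,X,X')=\sum_{t\in P}(1-d_t(x))\,\alpha_t(X)-\frac\gamma2 .$$
Each term of the sum has a coefficient vector of norm at most $\sqrt{l+1}$, so $\|\theta^*\|\le r\sqrt{l+1}+1$.

If $y_i=-1$, then $d_t(x)\ge1$ for all $t\in P$, and hence $\pi\ge\gamma/2$. If $y_i=+1$, then some rule of $P$ fires. At $X=X_y$, each firing rule of $P$ contributes at least $\gamma$, and the remaining rules together contribute at least $-l\cdot\gamma/(4l)$. Hence $\pi\ge\gamma/4$. Lemma 4 applies with $\kappa=\gamma/4$ and $L=0$. ∎

The cumulative subset 0/1 loss is at most $n$ times this bound, so the complete label vector is learned. In this proof, the sign of the value of the game is determined by comparing the largest eigenvalue of $\sum_{t\in P}(1-d_t(x))u_tu_t^\top$ with a threshold.

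For lists, the usual encoding of the order by weights $2^{-t}$ fails, because the errors in (2) would exceed the margins. We use the second player instead. The payoff compares the claimed rules in pairs and rewards the earlier one.

**Theorem 2.** *For every integer $k\ge2/\sigma$ there is a constant $C=C(k)$ such that the following holds. Consider a $\sigma$-perturbed rule list with*
$$n\ \ge\ C\,(rl)^{3/k}\,\varepsilon^{-4k-5}\ln(2/\delta)$$
*labels. With probability at least $1-\delta$, for all bodies and all sequences of instances, the cumulative Hamming loss of the algorithm after any number $T$ of rounds is at most*
$$\varepsilon T+C\,r^4l^2\,\varepsilon^{-8k(k+1)} .$$

*Proof.* Take $\gamma,\eta,\nu$ from Lemma 3. Up to factors bounded in terms of $k$, the product $\eta\gamma$ equals $\varepsilon^{4k(k+1)}$, and $\nu^{-2}$ equals $(r^2l)^{1/k}\varepsilon^{-4k-4}$. The logarithmic factors in $n_0(\nu)$ are $O\big((rl)^{1/k}\varepsilon^{-1}\ln(2/\delta)\big)$. Thus $n\ge n_0(\nu)$, and the heads have $(\varepsilon,\gamma,\eta)$-graded exposure with probability at least $1-\delta$. In particular, $\sum_t\alpha_t(X)\le2$ for all $X\in\mathcal X$.

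Fix a label $i$. Choose $\theta^*$ such that $\phi_{\theta^*}=\psi-\eta\gamma/2$, where
$$\begin{aligned}\psi(x,X,X')={}&\sum_{t\in P}\sum_{s\in N}\operatorname{sgn}(s-t)\,\alpha_t(X)\,\alpha_s(X')\\&+\sum_{t\in P}(\eta-3d_t(x))\,\alpha_t(X)-\sum_{s\in N}(\eta-3d_s(x))\,\alpha_s(X').\end{aligned}$$
Then $\|\theta^*\|\le r^2+3r\sqrt{l+1}+1$. Exchanging $(P,X)$ with $(N,X')$ turns $\psi$ into $-\psi$.

Consider a round with firing set $S$, and write $a_t=a_t(S)$ and $d_t=d_t(x)$. We have
$$\psi(x,X_y,X')=\sum_{t\in P}(\eta-3d_t)a_t+\sum_{s\in N}c_s\,\alpha_s(X'),\qquad c_s=\sum_{t\in P}\operatorname{sgn}(s-t)\,a_t-\eta+3d_s .\tag{4}$$
Rules that do not fire have little effect. By $\sum_ta_t\le2$ and condition i),
$$c_s\ge-2-1+3=0\ \text{ for } s\in N\setminus S,\qquad\sum_{t\in P\setminus S}(\eta-3d_t)a_t\ge-3l\zeta=-\frac{\eta\gamma}4 .\tag{5}$$

*Case 1: the label is decided by $t^*\in P$.* Put $a^*=a_{t^*}$. All other rules in $(P\cup N)\cap S$ come after $t^*$. For $s\in N\cap S$, conditions i) and ii) therefore give
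$$c_s\ge a^*-(a^*/2+\zeta)-\zeta-\eta\ge a^*/2-2\eta .$$
This is nonnegative if $a^*\ge4\eta$, and it is always at least $-2\eta$. Since $\sum_s\alpha_s(X')\le2$, it follows from (4) and (5) that, for every $X'$,
$$\psi(x,X_y,X')\ge\eta a^*-\frac{\eta\gamma}4-4\eta\,\mathbf 1[a^*<4\eta].$$
Consequently,
$$\pi\ge\eta a^*-\frac{3\eta\gamma}4-4\eta\,\mathbf 1[a^*<4\eta].\tag{6}$$

*Case 2: the label is decided by $t^*\in N$.* With the roles exchanged, the same argument gives the same lower bound for $-\psi(x,X,X_y)$. The constant $-\eta\gamma/2$ now increases the margin, so (6) holds again.

*Case 3: the label is not decided.* Then $y_i=-1$, and no rule of $P\cup N$ fires. With the roles exchanged, (4) and (5) give $-\psi(x,X,X_y)\ge-\eta\gamma/4$ for every $X$. Hence $\pi\ge\eta\gamma/4$.

Let $\kappa=\eta\gamma/4$. In Case 3 the round adds nothing to $L$. In the other cases, (6) yields
$$\max(0,1-\pi/\kappa)\le4\cdot\mathbf 1[a^*<\gamma]+\frac{16}\gamma\,\mathbf 1[a^*<4\eta].$$
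By condition iii), the contribution of a round, averaged over the $n$ labels, is at most $\varepsilon/4+\varepsilon/4$. Averaging Lemma 4 over the labels bounds the cumulative Hamming loss by $\varepsilon T+O\big(r^4l^2/(\eta\gamma)^2\big)$. ∎

Noisy labels can be handled by unbiased updates, in the spirit of Bylander [14].

**Corollary 1.** *Suppose that every revealed label is flipped independently with a known probability $p<1/2$, and that losses refer to the correct labels. Let $M_0$ denote the term that does not depend on $T$ in the bound of Theorem 1 or 2. For a modified update, these bounds hold in expectation with $M_0$ replaced by $(1-2p)^{-2k-1}\sqrt{TM_0}$.*

*Proof.* The noise-free update is $\Delta=\frac12(y_i-\hat y_i)\Psi$. Here $\Psi$ stands for $\Psi(x,X_y,\hat X')$ if $\hat y_i=-1$, and for $\Psi(x,\hat X,X_y)$ otherwise. Each coordinate of $\Psi$ is a known number times a monomial of degree at most $2k$ in $y$.

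Reduce all monomials in $\Delta$ by $y_j^2=1$. Replace each $y_j$ by its observed value divided by $1-2p$, and update in every round. This gives an unbiased estimate of $\Delta$ with norm at most $(1-2p)^{-2k-1}\|\Psi\|$. As in Lemma 4,
$$\mathbb E\langle\theta^*,\theta\rangle\ge\kappa\,\mathbb E(M-L)\qquad\text{and}\qquad\mathbb E\|\theta\|^2\le T(2l+6)(1-2p)^{-4k-2}.$$
The Cauchy–Schwarz inequality gives $\mathbb EM\le\mathbb EL+(1-2p)^{-2k-1}\sqrt{T(2l+6)}\,\|\theta^*\|/\kappa$. ∎

### 4.2 Inducing an explicit rule list

If a rule list is required as output, a SeCo algorithm can be used, at the price of an exponent that depends on $\varepsilon$. Let $\nu=\sigma\varepsilon/24$.

1. Among the training label vectors, choose a maximal set of *centres* with pairwise distances greater than $\nu$. Attach each example to a centre within distance $\nu$.
2. For each centre, form a candidate rule. Its head is the centre, and its body consists of the conditions that all attached examples satisfy.
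3. While examples remain, append a candidate that covers at least one of them and whose head is within distance $\varepsilon/2$ of every remaining example that it covers. Remove the covered examples.

**Theorem 3.** *Consider a $\sigma$-perturbed rule list with $n\ge n_0(\nu)$ labels, and let $R=(r+1)^D$ with $D$ as in Lemma 1. With probability at least $1-\delta$, the following holds for all bodies and all distributions. From $O\big(\varepsilon^{-2}((l+n)R+\ln(1/\delta))\big)$ examples, the SeCo algorithm returns a list of at most $R$ rules, which has expected Hamming loss at most $\varepsilon$ with probability at least $1-\delta$.*

For fixed $\sigma$, $\varepsilon$ and $\delta$, this requires $O(\log r)$ labels and polynomial time.

*Proof.* Assume the conclusions of Lemma 1. The *stem* $\bar S$ of $S$ is its shortest initial segment with $\rho\le\varepsilon/4$, or $S$ itself if there is none. Two firing sets with the same stem are either equal or begin with a common segment that leaves at most a fraction $\varepsilon/4+\nu$ of the labels unassigned. Their label vectors are therefore within distance $\varepsilon/2$.

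Now let $\bar S\ne\bar S'$, and let $t$ be the least element of their symmetric difference. Write $\bar S\succ\bar S'$ if $t\in\bar S$, which defines a total order. We claim that
$$\bar S\succ\bar S'\quad\Longrightarrow\quad\rho(S_{<t})>\varepsilon/4\ \text{ and }\ t\notin S'.\tag{7}$$
The first part holds because $S_{<t}$ is a proper initial segment of $\bar S$. If $t$ were in $S'$, then $\bar S'$ would be a proper initial segment of $S'$ that ends before $t$. It would then equal $S_{<t}$ and satisfy $\rho\le\varepsilon/4$, contradicting the first part.

By (1), (2) and (7), $m_t(S)-m_t(S')>\sigma\varepsilon/4-2\nu=4\nu$. Thus label vectors with different stems have distance greater than $2\nu$, and every example has the same stem as its centre.

We show that step 3 never gets stuck. Take a remaining example whose stem $\bar S$ is greatest with respect to $\succ$. The candidate of its centre covers it, and the body of this candidate contains $B_t$ for all $t\in\bar S$. Any remaining example that it covers has a firing set $S'\supseteq\bar S$, so (7) forces $\bar S'=\bar S$. The candidate is therefore admissible.

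Firing sets with the same first $D$ elements have label vectors within distance $\nu/4$. Hence there are at most $R$ centres, and each candidate is used at most once. The output has training loss at most $\varepsilon/2$ and belongs to a class of at most $(2^{l+n}+1)^R$ lists. Hoeffding's inequality and a union bound over this class complete the proof. ∎

## 5 Comparison with binary relevance

A binary relevance learner builds its predictor for label $i$ from the pairs $(x,y_i)$ alone. We show that such learners cannot match Theorems 1 and 2, and then examine the assumptions of our theorems.

Call a task *DNF-hard* if a polynomial-time learner with expected Hamming loss at most $1/5$ would give a polynomial-time PAC learner for DNF formulas. The expectation includes the perturbation. By boosting [15], it suffices to derive a DNF learner with expected error at most $0.41$ under every distribution. Daniely and Vardi [8] prove that if local pseudorandom generators with polynomial stretch exist, then DNF formulas with any superconstant number of terms cannot be PAC learned in polynomial time, whatever the form of the hypothesis.

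**Proposition 1.** *The task solved by Theorem 1 is DNF-hard for binary relevance learners.*

*Proof.* Use the $r$ terms of a DNF formula $f$ as bodies. Let $\sigma=1/(100r)$, $\mu=1/4$ and $k=1$, and let $n$ be an even, polynomially large number as required by Theorem 1. Every base head assigns $+1$ to the first $n/2$ labels and nothing to the others.

Each label is untouched by the perturbation with probability at least $0.99$. So with probability $1-e^{-\Omega(n)}$, at least $n/4$ labels are always absent, and Theorem 1 applies. An untouched label in the first half equals $f$. If the expected Hamming loss is at most $1/5$, then the learner for a random label $i\le n/2$, run on examples of $f$, has expected error at most $0.4/0.99<0.41$. ∎

For lists with constant $\sigma$, we prove an unconditional bound in the statistical query model [16]. There, the learner chooses functions $q(x,y_i)\in[-1,1]$ and receives their expectations up to an additive tolerance $\tau$. We use uniformly random heads in $\{\pm1\}^n$, which arise for every $\sigma$ if the base heads are drawn in the same way. For $l=2r$ and $n=\lfloor r^{1/10}\rfloor$, Theorem 2 applies to them with any fixed $k\ge\max(100,2/\sigma)$ and with $\varepsilon=r^{-\Omega(1)}$.

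**Theorem 4.** *Let $r=2^K$, $l=2r$ and $n\le r^{1/10}$, and let the heads be uniformly random in $\{\pm1\}^n$. With probability $1-o(1)$, there is a family of targets, each consisting of bodies and a distribution, with the following property. Suppose that a binary relevance learner makes $Q$ statistical queries of tolerance $\tau$ per label on a random target. Then its error is at least $(1-\tau)/2$ on every label, except with probability $(Q+1)\,\tau^{-2}\,r^{-\Omega(\log r)}$.*

*Proof.* Index the rules by $w\in\{\pm1\}^K$. Let $K_0=\lfloor K/100\rfloor$ and $\chi_I(w)=\prod_{j\in I}w_j$. Let $f_1,\dots,f_F$ be the functions $\chi_I$ with $0<|I|\le K_0$, together with the functions $w\mapsto H_{wi}\chi_I(w)$ with $|I|\le K_0$ and $i\in[n]$. There are at most $r^{0.09}$ such sets $I$, so $F\le r^{0.2}$ for large $r$.

Under the uniform distribution, the inner product of two distinct functions among $1,f_1,\dots,f_F$ is either zero or an average of $r$ independent random signs. With probability $1-o(1)$, all of these have absolute value at most $r^{-0.45}$. The Gram matrix $G$ of the $f_j$ then has unit diagonal and absolute off-diagonal row sums at most $1/2$. The solution of $Gc=(\mathbb Ef_j)_j$ thus satisfies $\sum_j|c_j|\le2Fr^{-0.45}\le1/2$. So $1-\sum_jc_jf_j$ takes values in $[1/2,3/2]$ and is orthogonal to every $f_j$. Normalizing it gives a probability density $p\le3$.

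Now describe instances by $r$ attributes $v\in\{\pm1\}^r$, with the $2r$ literals as conditions. Every injection $J:[K]\to[r]$ defines a target: rule $w$ has the body "$v_J=w$", and $v$ has density $p(v_J)$. Relative to the uniform distribution, the pair $(v,y_i)$ has the density
$$h_J(v,y_i)=p(v_J)\,(1+y_iH_{v_J,i})\in[0,6].$$
By the choice of $p$, every non-constant character in the Fourier expansion of $h_J$ involves more than $K_0$ attributes, all in the image of $J$.

A fixed set of more than $K_0$ attributes lies in the image of a random $J$ with probability at most $(K/r)^{K_0+1}$. For a fixed query $q$, the Cauchy–Schwarz inequality and Parseval's identity therefore give
$$\mathbb E_J\big(\mathbb E_{h_J}q-\mathbb E_{\mathrm{unif}}\,q\big)^2\le36\,(K/r)^{K_0+1}=r^{-\Omega(\log r)}.$$

Fix the learner's random choices and answer every query by its uniform expectation. The queries and the final predictors $g_i$ then do not depend on $J$. Treat $y_ig_i(v)$, whose uniform expectation is zero, as one more query. By Markov's inequality and a union bound over the $n(Q+1)$ queries, all answers are within the tolerance, except with the stated probability. In that case $\mathbb E_{h_J}[y_ig_i(v)]\le\tau$ for every $i$. ∎

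**Necessity of the assumptions.** The number of labels in Theorem 3 is optimal up to a constant factor, and the requirement of absent labels in Theorem 1 cannot be dropped, unless DNF formulas are learnable.

**Proposition 2.** *The following tasks are DNF-hard for arbitrary learners:*

*i) learning $\sigma$-perturbed rule lists with $n\le\ln r/(2\ln(2/\sigma))$ labels;*

*ii) learning $\sigma$-perturbed rule sets with any polynomial number of labels, if all labels may be present at once.*

*Proof.* In both cases we make all labels equal to a given DNF formula, with probability at least $0.99$. A random coordinate of the learned predictor then has expected error at most $0.2/0.99$.

For i), each head consists only of entries $+1$ with probability at least $(\sigma/2)^n\ge r^{-1/2}$. With probability $1-o(1)$, there are at least $\sqrt r/2$ such heads. Give these rules the terms of a formula with at most $\sqrt r/2$ terms, and give all remaining rules an unsatisfiable body.

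For ii), take a formula with $r_0$ terms. Repeat each term $\lceil\log_2(100nr_0)\rceil$ times, with base heads that assign all labels. Each entry survives with probability at least $1/2$. So with probability at least $0.99$, every label is assigned by some copy of every term. ∎

## 6 Related work

The rule semantics used here is that of [1]. Klein et al. [3] relax its pruning in order to obtain larger heads, and Rapp et al. [4] combine multi-label rules by gradient boosting. These methods, like [2], search for bodies greedily and are assessed by experiments. Read and Hollmén [21] argue that labels can play the role of hidden nodes for other labels, which is close to the intuition behind exposure. We are not aware of an earlier polynomial-time, distribution-free guarantee for multi-label rule models with overlapping heads and bodies of unbounded length.

Smoothed analysis is due to Spielman and Teng [9]. Kalai et al. [10] use it to learn DNF formulas under randomly perturbed product distributions. Their assumption concerns the instances, whereas ours concerns only the heads.

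The closest theoretical work is on multi-task learning. Collins et al. [18] show that many random tasks over common hidden features allow these features to be learned where one task does not. They assume Gaussian inputs and use a number of tasks that is exponential in the number of hidden features, which correspond to our $r$ bodies. Balcan et al. [19] and Bairaktari et al. [20] use shared features to reduce the number of examples for tasks that are already learnable individually.

Our algorithm uses the other labels as privileged information in the sense of Vapnik and Vashist [22]. Dvir et al. [23] obtain efficient learners from a different kind of additional information, namely simplified copies of the target's representation. The update rule descends from the structured perceptron [11], and Graepel et al. [24] apply a perceptron to the infinitely many constraints of a semidefinite program. The idea of letting two opposing provers each submit a certificate comes from symmetric alternation [25]. The last part of the proof of Theorem 4 is the Fourier method of Blum et al. [17].

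## 7 Conclusions

We have shown that rule sets and rule lists with randomly perturbed multi-label heads can be learned in polynomial time, with arbitrary bodies and under arbitrary distributions, in settings where learning the labels separately is hard. Label dependence thus has a computational value even for the Hamming loss, and even when the labels are determined by the instance.

Two questions remain open. For lists, the exponent in Theorem 2 grows with $1/\sigma$, and we do not know whether this is necessary. We also do not know whether an explicit, and hence inspectable, rule model can be found in time polynomial in $1/\varepsilon$.
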